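# Limits of phase-wise backstepping for the linearised Vertical Gradient Freeze crystal growth process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ecklebe, Woittennek and Winkler (2020) control a two-phase Stefan problem by designing one backstepping feedback for each phase. A flux coupling remains in their target system, whose stability they left open. This contribution determines the effect of that coupling on the linearised temperature error.

Consider a reference of Gevrey order below two with uniformly positive phase lengths and interface gradients. For large constant target damping $m$, the decay rate is not $m$ but $\sqrt m\,(\log m+4\log\log m+O(1))/\ell(t)$, where $\ell$ is the scaled length of the crucible. At a steady state, every constant damping is stabilising, but an arbitrarily small periodic ripple in the damping can destabilise.

No time-invariant choice of target removes the slowdown. At a steady state, every static linear phase-wise feedback whose one-phase loops have real spectrum needs an overshoot $\exp(c\sigma/\log\sigma)$ to reach a large decay rate $\sigma$. The original design attains this order, whereas a feedback using both phases attains $\exp(C\sqrt\sigma)$.

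## 1. Introduction

In the Vertical Gradient Freeze (VGF) process, a crystal grows upwards into its melt under the action of a bottom and a top heater. The one-dimensional model is a two-phase Stefan problem. The interface velocity depends on the heat fluxes of both phases and acts back on both temperature profiles.

Motion planning for Stefan problems goes back to Dunbar et al. (2003). Koga et al. (2019) stabilise the one-phase problem by backstepping, and Koga and Krstic (2020) treat two phases with a single input.

For tracking with two inputs, Ecklebe, Woittennek and Winkler (2020), cited below as EWW, apply one Volterra transformation to each phase. Taken alone, each phase becomes a heat equation with a freely chosen reaction coefficient $\mu\le0$. The flux of the other phase cannot be removed in this way, and EWW leave the stability of the coupled target system open. Ecklebe and Gehring (2023) change the design to a matrix transformation with a cascade target, and defer the solvability of its kernel equations. Neither paper says how much is lost by designing phase by phase.

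The natural measure of this loss is the overshoot $M$ in an estimate $\|\theta(t)\|\le Me^{-\sigma t}\|\theta(0)\|$. For a single parabolic equation one can achieve $M=e^{C\sqrt\sigma}$ (Coron and Nguyen, 2017; Xiang, 2020; Xiang et al., 2026). The phase-wise design achieves this order in each phase separately. It turns out to miss it by far for the coupled plant.

### 1.1 Objective and Structure

This contribution has two main results.

- Theorem 4 gives the decay rate of the EWW feedback for large constant damping, from above and below, along time-varying references of Gevrey order below two with positive interface gradients.
- Theorem 6 is a lower bound on the overshoot at a steady state. It holds for all static phase-wise feedbacks whose one-phase loops have no slow oscillatory modes, and the EWW feedback is optimal in this class up to a constant factor in $\log M$.

The stability question of EWW is answered along the way. For constant $\mu\le 0$ and admissible transitions between steady states, the answer is positive (Proposition 3). Under the sign condition $\mu(x,t)\le0$ alone, it is negative (Theorem 5). All statements concern the linearised error system of EWW.

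Section 2 fixes the model and Section 3 recalls the feedback. Section 4 analyses the target system and Section 5 proves the lower bound. The kernel estimates and a comparison principle are proved in the appendices.

## 2. Modelling

### 2.1 Error System

The crystal occupies $(\Gamma_{\rm s},\gamma(t))$ and the melt occupies $(\gamma(t),\Gamma_{\rm l})$. As in EWW, $\circ\in\{\mathrm s,\mathrm l\}$ denotes one phase and $\bullet$ the other. The index is dropped when only one phase is involved. The diffusivities are $\alpha_\circ$, the conductivities are $\lambda_\circ$, and $\rho_{\rm m}L$ is the latent heat per volume.

In the frame $\tilde z=z-\gamma(t)$, linearisation around a reference $(\tilde T_{\circ,\rm r},\gamma_{\rm r})$ gives the temperature error dynamics

$$
\begin{aligned}
\partial_t\tilde e_\circ&=\alpha_\circ\partial_{\tilde z}^2\tilde e_\circ+\dot\gamma_{\rm r}\partial_{\tilde z}\tilde e_\circ+\Delta\dot\gamma\,\partial_{\tilde z}\tilde T_{\circ,\rm r},\qquad \tilde e_\circ(0,t)=0,\\
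\rho_{\rm m}L\,\Delta\dot\gamma&=\lambda_{\rm s}\partial_{\tilde z}\tilde e_{\rm s}(0,t)-\lambda_{\rm l}\partial_{\tilde z}\tilde e_{\rm l}(0,t).
\end{aligned}
$$

With the Hopf–Cole factor $\Psi_\circ=\exp(-\dot\gamma_{\rm r}\tilde z/2\alpha_\circ)$, put

$$
x=\frac{|\tilde z|}{\sqrt{\alpha_\circ}},\qquad
\theta_\circ=\frac{\lambda_\circ\tilde e_\circ}{\rho_{\rm m}L\sqrt{\alpha_\circ}\,\Psi_\circ},\qquad
b_\circ=\frac{\lambda_\circ\partial_{\tilde z}\tilde T_{\circ,\rm r}}{\rho_{\rm m}L\sqrt{\alpha_\circ}\,\Psi_\circ},\qquad
r_\circ=\frac{2\ddot\gamma_{\rm r}\tilde z-\dot\gamma_{\rm r}^2}{4\alpha_\circ}.
$$

On $0<x<\ell_\circ(t):=|\Gamma_\circ-\gamma_{\rm r}(t)|/\sqrt{\alpha_\circ}$, the error system becomes

$$
\partial_t\theta_\circ=\partial_x^2\theta_\circ+r_\circ\theta_\circ-b_\circ\,(y_{\rm s}+y_{\rm l}),\qquad
\theta_\circ(0,t)=0,\qquad y_\circ:=\partial_x\theta_\circ(0,t).\tag{1}
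$$

The heaters prescribe $\partial_x\theta_\circ(\ell_\circ,t)$. The velocity error is $\Delta\dot\gamma=-(y_{\rm s}+y_{\rm l})$. The position error is not a state of (1) and is not claimed to vanish. Throughout, $\|\cdot\|$ is the $L_2$ norm over both phases.

The coefficients here and in Section 3 have been rederived. They differ from those printed in EWW in a few signs and arguments.

### 2.2 Reference Trajectories

**Definition.** A reference is *admissible* if there are constants $X,D$ and $\aleph\in[1,2)$ such that $b_\circ,r_\circ$ are smooth on $[0,X]\times[0,\infty)$, the $\ell_\circ$ are smooth, and, for all $n\ge0$,

$$
|\partial_t^nb_\circ|,\ |\partial_t^nr_\circ|\le D^{n+1}(n!)^\aleph,\qquad
|\partial_xb_\circ|,\ |\dot\ell_\circ|,\ |\ddot\ell_\circ|\le D,\qquad
D^{-1}\le\ell_\circ\le X.
$$

It has *positive gradients* if also $b_\circ(0,t)\ge D^{-1}$. It is a *steady state* if the $\ell_\circ$ are constant, $r_\circ=0$ and $b_\circ\equiv\beta_\circ>0$.

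These are uniform versions of the Gevrey conditions of EWW, without the borderline order two. Positive gradients mean that the temperature increases through the interface from crystal to melt.

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the reference and on the boundary gains $\nu_\circ$ introduced below. The notation $f\asymp g$ means $cg\le f\le Cg$.

## 3. State Feedback

### 3.1 Backstepping Transformation

In each phase let

$$
w=\mathcal T\theta=\theta-\int_0^xk(x,\xi,t)\,\theta(\xi,t)\,d\xi,\qquad h:=\mathcal Tb,
$$

where

$$
\begin{aligned}
\partial_tk&=\partial_x^2k-\partial_\xi^2k+\big(\mu(x,t)-r(\xi,t)\big)k,\\
2\tfrac{d}{dx}k(x,x,t)&=\mu(x,t)-r(x,t),\qquad k(x,0,t)=h(x,t).
\end{aligned}\tag{2}
$$

The *EWW feedback* is the input that enforces a Robin condition on $w$ at the heater. By Appendix A, it maps (1) to the coupled target system

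$$
\partial_tw_\circ=\partial_x^2w_\circ+\mu_\circ w_\circ-h_\circ(x,t)\,\partial_xw_\bullet(0,t),\tag{3a}
$$

$$
w_\circ(0,t)=0,\qquad \partial_xw_\circ(\ell_\circ,t)=\nu_\circ w_\circ(\ell_\circ,t).\tag{3b}
$$

In Sections 3 and 4, the constants $\nu_\circ\le0$ are fixed. Except in Section 4.3, both phases use

$$
\mu_\circ=-m,\qquad a:=\sqrt m\ge0.
$$

The coupling $h$ grows with the damping. The following lemma, proved in Appendix B, identifies its leading term. Here $I_0$ is the modified Bessel function.

**Lemma 1.** *For an admissible reference, (2) has exactly one smooth solution that is uniformly of Gevrey order $\aleph$ in $t$. With $C$ independent of $a$,*

$$
\|\mathcal T\|,\ \|\mathcal T^{-1}\|\le Ce^{Ca},\qquad
\big|h(x,t)-b(0,t)I_0(ax)\big|\le C\,\frac{\sinh ax}{a}.\tag{4}
$$

*At a steady state, with $*$ denoting convolution in $x$,*

$$
h=\beta I_0(a\,\cdot)-\beta I_0(a\,\cdot)*h.\tag{5}
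$$

### 3.2 Solutions of the Target System

For $0<t-t_0\le1$, the heat equation with boundary conditions (3b) satisfies

$$
\|v(t)\|\le C\|v(t_0)\|,\qquad \|\partial_xv(t)\|_\infty\le C(t-t_0)^{-3/4}\|v(t_0)\|.
$$

These are the standard smoothing estimates after rescaling to a fixed interval (see, e.g., Lunardi, 1995).

By (4), $|h|\le Ce^{aX}$. On an interval of length $\delta=e^{-C(1+a)}$, Duhamel's formula for (3) is therefore a contraction in the norm $\sup_t(t-t_0)^{3/4}\|\partial_xw(t)\|_\infty$. Thus (3) is well posed in $L_2$, and

$$
\sup_{t_0\le t\le t_0+\delta}\|w(t)\|\le C\|w(t_0)\|,\qquad
|w_\circ(x,t_0+\delta)|\le e^{C(1+a)}\,x\,\|w(t_0)\|.\tag{6}
$$

Solutions are classical for $t>t_0$. For smooth initial data satisfying (3b), $w$ and $\partial_xw$ are continuous up to $t_0$. The next lemma is proved in Appendix C.

**Lemma 2.** *Let $\mathcal D=\partial_t-\partial_x^2+m$. Let $w$ solve (3), and let $W=(W_{\rm s},W_{\rm l})$ satisfy (3b), both with the regularity just described.*

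*(a) If $\mathcal DW_\circ\ge|h_\circ|\,\partial_xW_\bullet(0,t)$ and $|w_\circ|\le W_\circ$ at $t_0$, then $|w_\circ|\le W_\circ$ for all $t\ge t_0$.*

*(b) If $h_\circ\ge0$, $\mathcal DW_\circ\le h_\circ\,\partial_xW_\bullet(0,t)$ and $(w_{\rm s},-w_{\rm l})\ge W$ at $t_0$, then $(w_{\rm s},-w_{\rm l})\ge W$ for all $t\ge t_0$.*

The comparison functions will be built from the Green's function of $-\partial_x^2+p^2$ with conditions (3b):

$$
G_p(x,\xi)=\frac{\sinh(p\min\{x,\xi\})}{p}\,\frac{\psi(\ell_\circ-\max\{x,\xi\})}{\psi(\ell_\circ)},\qquad
\psi(x)=\cosh px+|\nu_\circ|\frac{\sinh px}{p}.
$$

The function $\int G_p(\cdot,\xi)f(\xi)\,d\xi$ has the slope

$$
F_p^\circ[f]=\int_0^{\ell_\circ}\frac{\psi(\ell_\circ-\xi)}{\psi(\ell_\circ)}f(\xi)\,d\xi\tag{7}
$$

at $x=0$.

## 4. Stability and decay rate of the target system

### 4.1 Transitions between Steady States

**Proposition 3.** *Let an admissible reference coincide with a steady state from some time on. Then the EWW feedback makes (1) exponentially stable for every $m\ge0$ and all $\nu_\circ\le0$.*

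*Proof.* By (6), a finite initial time interval contributes only a constant factor. It suffices to treat the steady state.

Let $\varrho$ be the Laplace variable for $x$, and put $\Pi=\sqrt{\varrho^2-m}$. The function $I_0(a\sqrt{x^2-\xi^2})\mathbf 1_{x>\xi}$ has the transform $e^{-\xi\Pi}/\Pi$. By (5), $h$ has the transform $\beta/(\Pi+\beta)$. Hence

$$
h(x)=\beta I_0(ax)-\beta^2\int_0^xI_0\big(a\sqrt{x^2-\xi^2}\big)e^{-\beta\xi}\,d\xi\ \ge\ \beta e^{-\beta x}I_0(ax)>0.
$$

The function $v=I_0(a\,\cdot)*h/\beta$ satisfies $v(0)=0$, $v'(0)=1$ and $v'>0$. Its transform is $1/(\Pi(\Pi+\beta))$, so $-v''+mv=h$. Inserting this into (7) and integrating by parts gives

$$
0<F_a^\circ[h_\circ]=1-\frac{v'(\ell_\circ)+|\nu_\circ|v(\ell_\circ)}{\psi(\ell_\circ)}<1.\tag{8}
$$

Take $p^2=m-\sigma$ with $\sigma>0$ small. By continuity in $p^2$, the kernel $G_p$ is still positive and $F_p^\circ[h_\circ]<1$. Then $W_\circ=e^{-\sigma t}\int G_ph_\circ\,d\xi$ satisfies

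$$
\mathcal DW_\circ=e^{-\sigma t}h_\circ\ge h_\circ\,\partial_xW_\bullet(0,t).
$$

Moreover, $e^{\sigma t}W_\circ/x$ has a positive lower bound. Lemma 2(a), (6) and Lemma 1 give the claim. ∎

### 4.2 Decay Rate along a Reference

Each phase alone decays at least like $e^{-mt}$. The coupled system is much slower.

**Theorem 4.** *Consider an admissible reference with positive gradients, fix $\nu_\circ\le0$, and let $\ell=\ell_{\rm s}+\ell_{\rm l}$. Let $\mathcal U_m(t,t_0)$ be the solution operator of (1) under the EWW feedback with $\mu_\circ=-m$. There are $C$ and $m_0$ such that, for all $m\ge m_0$ and $t\ge t_0\ge0$,*

$$
\left|\,\log\|\mathcal U_m(t,t_0)\|+\sqrt m\,(\log m+4\log\log m)\int_{t_0}^t\frac{d\tau}{\ell(\tau)}\right|\le C\sqrt m\,(1+t-t_0).\tag{9}
$$

*The upper bound on $\|\mathcal U_m\|$ holds for every admissible reference.*

*Proof.* By Lemma 1, it suffices to prove (9) for the target system. Since $I_0(ax)\asymp e^{ax}(1+ax)^{-1/2}$, estimate (4) gives

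$$
h_\circ(x,t)=\big(b_\circ(0,t)+O(a^{-1/2})\big)\,I_0(ax)\tag{10}
$$

uniformly in $x$ and $t$.

*Step 1: the loop gain.* For a constant $\kappa\in\mathbb R$ to be chosen, put

$$
\eta(t)=\frac{\log a+2\log\log a+\kappa}{\ell(t)},\qquad p(t)=a-\eta(t),
$$

$$
V_\circ(x,t)=\int_0^{\ell_\circ}G_p(x,\xi)I_0(a\xi)\,d\xi,\qquad g_\circ(t)=\partial_xV_\circ(0,t).
$$

For large $a$ one has $\max\{a/2,|\nu_\circ|\}\le p\le a$, and so $\frac12e^{px}\le\psi(x)\le e^{px}$. By (7),

$$
g_\circ\asymp\int_0^{\ell_\circ}\frac{e^{\eta\xi}\,d\xi}{\sqrt{1+a\xi}}\asymp\frac{e^{\eta\ell_\circ}}{\eta\sqrt a},\qquad\text{hence}\qquad
g_{\rm s}g_{\rm l}\asymp\frac{e^{\eta\ell}}{\eta^2a}\asymp e^\kappa.\tag{11}
$$

The constants in (11) do not depend on $\kappa$ once $a\ge a_0(\kappa)$.

The bounds $e^{-aX}\min\{x,\xi\}\le G_p\le e^{aX}x$ also give

$$
e^{-Ca}x\le V_\circ/\sqrt{g_\circ}\le e^{Ca}x.\tag{12}
$$

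*Step 2: time dependence.* We claim that

$$
|\partial_tV_\circ|\le CaV_\circ,\qquad |\dot g_\circ|\le Cag_\circ.\tag{13}
$$

The formula for $G_p$ yields $|\partial_p\log G_p|\le2X$ and $|\partial_{\ell_\circ}\log G_p|\le p$. Also $|\dot p|\le C\log a$ and $|\dot\ell_\circ|\le D$.

It remains to bound the term that comes from the moving upper limit. For $\xi\in[\ell_\circ-1/a,\ell_\circ]$,

$$
G_p(x,\xi)I_0(a\xi)\ge c\,G_p(x,\ell_\circ)I_0(a\ell_\circ).
$$

Integrating over this interval shows that $G_p(x,\ell_\circ)I_0(a\ell_\circ)\le CaV_\circ(x,t)$. This proves the first bound in (13). Dividing it by $x$ and letting $x\to0$ gives the second.

*Step 3: comparison functions.* Define

$$
W_\circ^\pm=E^\pm(t)\frac{V_\circ}{\sqrt{g_\circ}},\qquad
E^\pm(t)=\exp\Big(-\int_{t_0}^t(m-p^2)\,d\tau\pm C_1a(t-t_0)\Big).
$$

These functions satisfy (3b), and $\partial_xW_\bullet^\pm(0,t)=E^\pm\sqrt{g_\bullet}$. Therefore

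$$
\mathcal DW_\circ^\pm=\Big(\pm C_1a+\partial_t\log\frac{V_\circ}{\sqrt{g_\circ}}\Big)W_\circ^\pm+\frac{I_0(ax)}{\sqrt{g_{\rm s}g_{\rm l}}}\,\partial_xW_\bullet^\pm(0,t).
$$

By (13), $C_1$ can be fixed so that the first bracket has the sign $\pm$. Furthermore, for fixed $\kappa$,

$$
m-p^2=2a\eta-\eta^2=\frac{\sqrt m\,(\log m+4\log\log m)}{\ell(t)}+O(\sqrt m).\tag{14}
$$

For the upper bound, fix $\kappa$ so negative that $I_0(ax)/\sqrt{g_{\rm s}g_{\rm l}}\ge|h_\circ|$. This is possible by (10) and (11). By (6) and (12), the inequality $|w_\circ|\le e^{Ca}\|w(t_0)\|W_\circ^+$ holds at time $t_0+\delta$. Lemma 2(a) preserves it. Together with (6), this gives

$$
\|w(t)\|\le e^{Ca}E^+(t)\|w(t_0)\|\qquad(t\ge t_0).
$$

For the lower bound, positive gradients and (10) give $h_\circ\ge cI_0(ax)$. Fix $\kappa$ so large that $I_0(ax)/\sqrt{g_{\rm s}g_{\rm l}}\le h_\circ$. Take the solution with initial value $(W_{\rm s}^-,-W_{\rm l}^-)(\cdot,t_0)$. Lemma 2(b) and (12) give

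$$
\|w(t)\|\ge\|W^-(t)\|\ge e^{-Ca}E^-(t)\|w(t_0)\|.
$$

Now (9) follows from (14). ∎

The rate has a simple interpretation. In one phase, the coupling term returns a flux disturbance to the interface with delays of up to about $\ell_\circ/(2\sqrt m)$. A round trip through both phases attenuates it only by a factor of order $m^{-1/2}$. The logarithm of this attenuation divided by the total delay is the leading term in (9).

### 4.3 A Destabilising Target

EWW allow $\mu$ to depend on time, and $\mu\le0$ suffices for one phase. It does not suffice for two. The mechanism is related to vibrational control (Meerkov, 1980).

**Theorem 5.** *Fix a steady state, $m>0$ and $\lambda>0$, and let $\nu_\circ=0$. There are arbitrarily large $\omega$ and amplitudes $0<\varepsilon\le e^{-c\sqrt\omega}$ with the following property. Under the EWW feedback with*

$$
\mu_{\rm l}=-m,\qquad \mu_{\rm s}=-m-\dot\varphi/\varphi,\qquad \varphi(t)=1+2\varepsilon\cos\omega t,
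$$

*system (1) has a nonzero solution of the form $e^{\lambda t}$ times a periodic function.*

As $\omega\to\infty$, these $\mu_{\rm s}$ converge to $-m$ uniformly with all derivatives. In particular, both one-phase loops decay at a rate of at least $m/2$.

*Proof.* In this proof, constants may depend on $m$ and $\lambda$.

*Step 1: the kernel.* Let $\mathcal T_{m'}$ and $h_{m'}$ belong to the solid phase with $\mu=-m'$. They extend analytically to complex $m'$, and (5) remains valid. Define $\mathcal T$ by

$$
\varphi\,\mathcal T=\mathcal T_m+\varepsilon e^{i\omega t}\mathcal T_{m+i\omega}+\varepsilon e^{-i\omega t}\mathcal T_{m-i\omega}.
$$

Each summand $\mathcal S$ satisfies $(\partial_t-\partial_x^2+m)\mathcal S=\mathcal S\mathcal P$, with $\mathcal P$ as in Appendix A. Hence $\mathcal T$ is the transformation for $\mu_{\rm s}$. Related formulas appear in Smyshlyaev and Krstic (2005).

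The function $v=\varphi w_{\rm s}$ then solves

$$
\partial_tv=\partial_x^2v-mv-\big(h_m+\varepsilon e^{i\omega t}h_{m+i\omega}+\varepsilon e^{-i\omega t}h_{m-i\omega}\big)y_{\rm l},\qquad \partial_xv(0,t)=\varphi y_{\rm s}.
$$

*Step 2: a recursion.* Seek $y_{\rm s}=\sum_{n\in\mathbb Z}c_ne^{(\lambda+in\omega)t}$, and put $p_n=\sqrt{m+\lambda+in\omega}$. By (7), the coefficients of $y_{\rm l}$ are $-F^{\rm l}_{p_n}[h_{\rm l}]c_n$. The equation for $v$ becomes

$$
(1-\Lambda_{n,n})c_n+\varepsilon\sum_{j=n\pm1}(1-\Lambda_{n,j})c_j=0,\qquad
\Lambda_{n,j}=F^{\rm s}_{p_n}[h_{m+i(n-j)\omega}]\,F^{\rm l}_{p_j}[h_{\rm l}].\tag{15}
$$

A nonzero, geometrically decaying solution of (15) with $c_{-n}=\bar c_n$ yields the required real solution.

Let $q=\sqrt{m\pm i\omega}$. The Neumann series of (5) and the identity $I_0(q\,\cdot)*I_0(q\,\cdot)=\sinh(q\,\cdot)/q$ give

$$
h_{q^2}(x)=\beta_{\rm s}I_0(qx)+O\big(e^{x\operatorname{Re}q}/|q|\big),\qquad
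|I_0(qx)|\le\frac{Ce^{x\operatorname{Re}q}}{\sqrt{|q|x}}.\tag{16}
$$

The weight in (7) is $O(e^{-\xi\operatorname{Re}p_n})$, and $\operatorname{Re}p_n\ge\operatorname{Re}q$ for $n\ne0$. Thus $\Lambda_{n,j}=O(\omega^{-1/4})$ uniformly for $n\ne0$ and $|n-j|\le1$.

Set $c_0=1$. For large $\omega$ and $0\le\varepsilon\le1/16$, the equations (15) with $n\ge1$ define a contraction in the norm $\sup_n2^n|c_n|$. Their solution is continuous in $\varepsilon$ and satisfies

$$
c_1=-\varepsilon\big(1+O(\omega^{-1/4}+\varepsilon)\big).
$$

Conjugation solves the equations with $n\le-1$.

*Step 3: the equation for $n=0$.* It remains to find a zero of

$$
f(\varepsilon)=1-\Lambda_{0,0}+2\varepsilon\operatorname{Re}\big((1-\Lambda_{0,1})c_1\big).
$$

The weight in (7) decreases in $p>0$. Hence (8) gives $0<\Lambda_{0,0}<1$, so $f(0)>0$.

Now let $q=\sqrt{m-i\omega}$. As $\omega\to\infty$, the first factor of $\Lambda_{0,1}$ is governed by the endpoint $\xi=\ell_{\rm s}$, and the second by $\xi=0$. From (16) and $I_0(z)\sim e^z/\sqrt{2\pi z}$,

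$$
\Lambda_{0,1}=(1+o(1))\,\frac{\beta_{\rm s}e^{q\ell_{\rm s}}}{q\sqrt{2\pi q\ell_{\rm s}}\,\cosh(p_0\ell_{\rm s})}\cdot\frac{\beta_{\rm l}}{p_1}.
$$

Its modulus is at least $e^{2c\sqrt\omega}$. Its argument is continuous in $\omega$ and equals $\ell_{\rm s}\operatorname{Im}q+O(1)$, which tends to $-\infty$. So $\Lambda_{0,1}$ is real and negative for arbitrarily large $\omega$.

For these $\omega$,

$$
f(|\Lambda_{0,1}|^{-1/2})=1-\Lambda_{0,0}-2+o(1)<0.
$$

Thus $f$ has a zero in $(0,|\Lambda_{0,1}|^{-1/2})$. ∎

## 5. A lower bound for phase-wise designs

### 5.1 Optimal Overshoot

The rate in Theorem 4 might seem to result from a poor choice of target. This section shows that it does not.

Fix a steady state. A *phase-wise feedback* is a pair of boundary laws $U_\circ\theta_\circ=0$, where $U_\circ$ is any continuous linear functional on $H^2(0,\ell_\circ)$. No bound on its gain is imposed. The closed-loop operator is

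$$
(\mathcal A\theta)_\circ=\theta_\circ''-\beta_\circ\big(\theta_{\rm s}'(0)+\theta_{\rm l}'(0)\big),
$$

defined on pairs of $H^2$ functions with $\theta_\circ(0)=0$ and $U_\circ\theta_\circ=0$.

A number $s\in\mathbb C$ is a *one-phase eigenvalue* if, in one of the phases, the problem

$$
sf=f''-\beta_\circ f'(0),\qquad f(0)=0,\qquad U_\circ f=0\tag{17}
$$

has a nonzero solution. These are the eigenvalues seen by a designer who ignores the flux of the other phase.

**Theorem 6.** *There are $c,C,\sigma_0>0$, depending only on the steady state, such that the following holds for $\sigma\ge\sigma_0$.*

*(a) Suppose that, for a phase-wise feedback, $\mathcal A$ generates a strongly continuous semigroup with $\|e^{t\mathcal A}\|\le Me^{-\sigma t}$. Suppose also that every one-phase eigenvalue with $\operatorname{Re}s>-\sigma$ is real. Then*

$$
\log M\ge c\,\frac{\sigma}{\log\sigma}.
$$

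*(b) The EWW feedback with $\nu_\circ=0$ and a suitable constant damping satisfies these hypotheses with $\log M\le C\sigma/\log\sigma$.*

The spectral hypothesis covers two classes of designs:

- backstepping to any time-invariant target $\partial_x^2+\mu_\circ(x)$ with real $\mu_\circ$ and $\nu_\circ$ of either sign, because (17) is then similar to a self-adjoint problem;
- any method that gives each one-phase loop a decay rate of at least $\sigma$.

The proof of (a) uses a closed-loop transfer function whose zeros are one-phase eigenvalues. At high frequencies, this function is exponentially close to one that does not depend on the feedback and has a branch cut. A weighted count of zeros shows that real zeros cannot imitate this cut. The count is in the spirit of the sensitivity integrals of Freudenberg and Looze (1985). The high-frequency estimate is a version of the principle of not feeling the boundary (Kac, 1966).

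*Proof.* Part (b) follows from Theorem 4, with $\sqrt m$ a sufficiently large multiple of $\sigma/\log\sigma$. We prove (a).

*Step 1: the transfer function.* For $\operatorname{Re}s>-\sigma$, apply the resolvent to a pair of constant functions:

$$
\theta=(s-\mathcal A)^{-1}(-\beta_{\rm s},0),\qquad y_\circ=\theta_\circ'(0),\qquad S(s)=1+y_{\rm l}.
$$

Then

$$
\theta_\circ''-s\theta_\circ=\beta_\circ Y_\circ,\qquad Y_{\rm s}=y_{\rm s}+y_{\rm l}+1,\qquad Y_{\rm l}=y_{\rm s}+y_{\rm l}.\tag{18}
$$

The trace inequality $|f'(0)|\le\epsilon\|f''\|+C_\epsilon\|f\|$ bounds the $y_\circ$ by the graph norm of $\mathcal A$, with a constant independent of the feedback. Hence $S$ is holomorphic. The resolvent bound $M/(\operatorname{Re}s+\sigma)$ gives

$$
\|\theta\|\le CM,\qquad |y_{\rm s}|+|y_{\rm l}|\le CM(1+|s|)\qquad(\operatorname{Re}s\ge1-\sigma).\tag{19}
$$

Suppose that $S(s)=0$. Then $Y_{\rm s}=y_{\rm s}$, so $\theta_{\rm s}$ solves (17). If $\theta_{\rm s}=0$, then $Y_{\rm l}=y_{\rm l}=-1$, and $\theta_{\rm l}$ is a nonzero solution of (17). In either case, $s$ is a one-phase eigenvalue. Therefore all zeros of $S$ in $\operatorname{Re}s>-\sigma$ are real.

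*Step 2: high frequencies.* Let $\operatorname{Re}s\ge1-\sigma$ and $q=\sqrt s$, with $\operatorname{Re}q>0$ and $|q|\ge1$. Put $d=\frac12\min\{\ell_{\rm s},\ell_{\rm l}\}$. Choose a smooth cutoff $\chi$ that equals one on $[0,d]$ and vanishes beyond $3d/2$.

Multiply (18) by $e^{-qx}\chi(x)$ and integrate by parts. By (19),

$$
y_\circ=-\beta_\circ Y_\circ/q+O\big(M|s|e^{-d\operatorname{Re}q}\big).
$$

Write $\bar\beta=\beta_{\rm s}+\beta_{\rm l}$. This linear system for $(y_{\rm s},y_{\rm l})$ has the determinant $1+\bar\beta/q$, whose modulus is at least one. Solving it gives

$$
|S-S_\infty|\le CM|s|e^{-d\operatorname{Re}q},\qquad
S_\infty(s)=\frac{(1+\beta_{\rm s}/q)(1+\beta_{\rm l}/q)}{1+\bar\beta/q}.\tag{20}
$$

*Step 3: bounds on a rectangle.* Put

$$
N=\log M+\sqrt\sigma,\qquad R=C_0N^2,\qquad C_0=\max\{1,(15/d)^2\}.
$$

Write $s=\xi+i\zeta$, $u=\log|S|$ and $u_\infty=\log|S_\infty|$. In the rectangle

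$$
-\sigma/2-1\le\xi\le R+1,\qquad |\zeta|\le R+1,
$$

let $\Omega_1$ be the left strip $\xi\le-\sigma/2$. Let $\Omega_2$ be the set where $\max\{\xi,|\zeta|\}\ge R$.

On $\Omega_2$ one has $R\le|s|\le3R$ and $|\arg s|\le3\pi/4$. Hence $d\operatorname{Re}q\ge d\sqrt R/3\ge5N$, and $S_\infty$ is close to one. For large $\sigma$, (20) gives

$$
|u-u_\infty|\le Ce^{-3N}\quad\text{on }\Omega_2.\tag{21}
$$

By (19), the function $f(s)=S(s)/(CM\sigma(s+\sigma))$ has modulus at most one for $\operatorname{Re}s\ge1-\sigma$. By (21), $\log|f(R)|\ge-CN$. For $-\sigma/2-1\le\xi\le-\sigma/2$, the Poisson inequality for bounded holomorphic functions in a half-plane reads

$$
\log|f(R)|\le\frac1\pi\int_{\mathbb R}\frac{R-\xi}{(R-\xi)^2+\zeta^2}\,\log|f(\xi+i\zeta)|\,d\zeta.
$$

The integrand is nonpositive, and the kernel is at least $c/R$ for $|\zeta|\le R+1$. So the integral of $\big|\log|f|\big|$ over this range is at most $CRN$. On $\Omega_1$, moreover, $\big|u-\log|f|\big|\le CN$ and $|u_\infty|\le C$. It follows that

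$$
\iint_{\Omega_1}|u-u_\infty|\le CN^3.\tag{22}
$$

*Step 4: counting zeros.* Let $\tau=N/(R+1)\asymp1/N$ and

$$
\Phi(\xi,\zeta)=e^{\tau\xi}\cos(\tau\zeta)\,\chi_1(\xi)\chi_2(\zeta).
$$

The cutoffs $\chi_1$ and $\chi_2$ are smooth and nonnegative. They equal one on $[-\sigma/2,R]$ and $[-R,R]$, respectively, and fall monotonically to zero within distance one, with a fixed profile. Then $\Delta\Phi$ is supported in $\Omega_1\cup\Omega_2$, and $|\Delta\Phi|\le Ce^{\tau\xi}$.

The distribution $\Delta\log|S|$ is $2\pi$ times the counting measure of the zeros of $S$. These zeros are real, and $\Phi\ge0$ on the real axis. Hence

$$
\iint u\,\Delta\Phi\ge0.\tag{23}
$$

For $S_\infty$ the opposite sign occurs. Let $\vartheta(\xi)$ be the boundary value of $\arg S_\infty$ from the upper half-plane. It vanishes for $\xi>0$. For $\omega>0$,

$$
\vartheta(-\omega^2)=\arctan\frac{\beta_{\rm s}+\beta_{\rm l}}\omega-\arctan\frac{\beta_{\rm s}}\omega-\arctan\frac{\beta_{\rm l}}\omega<0,
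$$

by strict subadditivity of the arctangent.

Both $u_\infty$ and $\Phi$ are even in $\zeta$. Also $\nabla u_\infty=O(1/|s|)$ is integrable near the origin. Integration by parts in the upper half-plane and the Cauchy–Riemann equations give

$$
\iint u_\infty\,\Delta\Phi=2\int_{-\infty}^0\vartheta(\xi)\,\partial_\xi\Phi(\xi,0)\,d\xi\le2\tau e^{-\tau}\int_{-1}^0\vartheta(\xi)\,d\xi\le-\frac cN.\tag{24}
$$

Here we used that $\Phi(\cdot,0)$ is nondecreasing on the negative axis.

Subtract (24) from (23), and apply (21) and (22). Since $e^{\tau\xi}\le e^N$ and $\Omega_2$ has area $O(N^2)$,

$$
\frac cN\le\iint(u-u_\infty)\,\Delta\Phi\le CN^3e^{-\tau\sigma/2}+CN^2e^{-2N}.
$$

For large $\sigma$, the last term is absorbed on the left. This leaves $\sigma\le CN\log N$, and hence $N\ge c\sigma/\log\sigma$. Finally, $\log M=N-\sqrt\sigma$ and $\sqrt\sigma=o(\sigma/\log\sigma)$. ∎

### 5.2 Comparison with a Cascade

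The obstruction is not a property of the plant. The following explicit design has the cascade structure proposed by Ecklebe and Gehring (2023).

**Proposition 7.** *At a steady state and for every $\sigma\ge1$, there is a static feedback, in which one heater also uses the other phase, such that $\|\theta(t)\|\le e^{C\sqrt\sigma}e^{-\sigma t}\|\theta(0)\|$.*

*Proof.* By symmetry, assume $\ell_{\rm s}\le\ell_{\rm l}$. On $(0,\ell_{\rm s})$ put $v=\theta_{\rm s}/\beta_{\rm s}-\theta_{\rm l}/\beta_{\rm l}$. Then (1) is equivalent to

$$
\partial_tv=\partial_x^2v,\qquad
\partial_t\theta_{\rm l}=\partial_x^2\theta_{\rm l}-\bar\beta y_{\rm l}-\beta_{\rm s}\beta_{\rm l}\,\partial_xv(0,t),
$$

with $v(0,t)=\theta_{\rm l}(0,t)=0$.

Let $m=\sigma+1$. Transform $v$ to $w_1$ by the kernel (2) with $b=0$, and transform $\theta_{\rm l}$ to $w_2$ by the kernel with $b=\bar\beta$. Use the two inputs to impose (3b) with $\nu=0$. This gives

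$$
\mathcal Dw_1=0,\qquad \mathcal Dw_2=-(\beta_{\rm s}\beta_{\rm l}/\bar\beta)\,h\,\partial_xw_1(0,t).
$$

The smoothing estimate yields $|\partial_xw_1(0,t)|\le C(1+t^{-3/4})e^{-mt}\|w_1(0)\|$. By Duhamel's formula and Lemma 1,

$$
\|\theta(t)\|\le Ce^{C\sqrt m}(1+t)e^{-mt}\|\theta(0)\|.
$$

Since $(1+t)e^{-t}\le1$, the claim follows. ∎

## 6. Conclusion and outlook

With constant damping, the phase-wise feedback stabilises the linearised temperature error along admissible transitions between steady states. For positive gradients, however, the remaining flux coupling limits the decay rate to the order $\sqrt m\log m$.

At a steady state, the least logarithmic overshoot among static phase-wise designs with real or fast one-phase spectrum has the exact order $\sigma/\log\sigma$. Retuning a time-invariant target can therefore gain at most a constant factor. Giving one heater access to both phases reduces the logarithmic overshoot to $O(\sqrt\sigma)$.

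The rate and overshoot estimates are asymptotic. The nonlinear plant, the interface position and references of Gevrey order exactly two have not been treated. It also remains open whether a static phase-wise feedback can do better by deliberately creating slow oscillatory modes in its one-phase loops.

## References

- Colton, D. (1977). The solution of initial-boundary value problems for parabolic equations by the method of integral operators. *J. Differential Equations* 26, 181–190.
- Coron, J.-M. and Nguyen, H.-M. (2017). Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach. *Arch. Ration. Mech. Anal.* 225, 993–1023.
- Dunbar, W.B., Petit, N., Rouchon, P. and Martin, P. (2003). Motion planning for a nonlinear Stefan problem. *ESAIM Control Optim. Calc. Var.* 9, 275–296.
- Ecklebe, S. and Gehring, N. (2023). Backstepping-based tracking control of the vertical gradient freeze crystal growth process. arXiv:2301.05631.
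- Ecklebe, S., Woittennek, F. and Winkler, J. (2020). Control of the Vertical Gradient Freeze crystal growth process via backstepping. *IFAC-PapersOnLine* 53(2), 7758–7764. arXiv:2002.11447.
- Freudenberg, J.S. and Looze, D.P. (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Automat. Control* 30, 555–565.
- Kac, M. (1966). Can one hear the shape of a drum? *Amer. Math. Monthly* 73(4), 1–23.
- Koga, S., Diagne, M. and Krstic, M. (2019). Control and state estimation of the one-phase Stefan problem via backstepping design. *IEEE Trans. Automat. Control* 64, 510–525.
- Koga, S. and Krstic, M. (2020). Single-boundary control of the two-phase Stefan system. *Systems Control Lett.* 135, 104573.
- Lunardi, A. (1995). *Analytic Semigroups and Optimal Regularity in Parabolic Problems.* Birkhäuser.
- Meerkov, S.M. (1980). Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control* 25, 755–762.
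- Meurer, T. and Kugi, A. (2009). Tracking control for boundary controlled parabolic PDEs with varying parameters: combining backstepping and differential flatness. *Automatica* 45, 1182–1194.
- Smyshlyaev, A. and Krstic, M. (2004). Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations. *IEEE Trans. Automat. Control* 49, 2185–2202.
- Smyshlyaev, A. and Krstic, M. (2005). On control design for PDEs with space-dependent diffusivity or time-dependent reactivity. *Automatica* 41, 1601–1608.
- Xiang, S. (2020). Quantitative rapid and finite time stabilization of the heat equation. arXiv:2010.04696.
- Xiang, S., Xiao, Y. and Zhang, C. (2026). Quantitative rapid stabilization for parabolic equations via the linear quadratic theory. arXiv:2606.09063.

## Appendix A. Kernel Equations

Define the one-phase operator

$$
\mathcal P\theta=\partial_t\theta-\partial_x^2\theta-r\theta+b\,\partial_x\theta(0,t).
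$$

For smooth $\theta$ with $\theta(0,t)=0$, two integrations by parts give

$$
\begin{aligned}
(\partial_t-\partial_x^2-\mu)\mathcal T\theta-\mathcal T\mathcal P\theta
={}&\Big(r-\mu+2\tfrac d{dx}k(x,x,t)\Big)\theta+\big(k(x,0,t)-h\big)\,\partial_x\theta(0,t)\\
&+\int_0^x\Big(\partial_x^2k-\partial_\xi^2k-\partial_tk+\big(\mu(x,t)-r(\xi,t)\big)k\Big)\theta\,d\xi.
\end{aligned}
$$

Thus (2) is equivalent to $(\partial_t-\partial_x^2-\mu)\mathcal T=\mathcal T\mathcal P$. System (1) reads $\mathcal P\theta_\circ=-b_\circ y_\bullet$, and $\partial_xw_\bullet(0,t)=y_\bullet$. This gives (3a).

## Appendix B. Kernel Estimates

This appendix proves Lemma 1 by successive approximations (Colton, 1977; Meurer and Kugi, 2009). To obtain constants independent of $m$, the iteration starts from the Bessel kernel (Smyshlyaev and Krstic, 2004) and treats the damping exactly.

### B.1 Integral Form

Let $J(x,\xi)=I_0(a\sqrt{x^2-\xi^2})$ for $|\xi|\le x$, and let $J=0$ otherwise. Then $J/2$ is the fundamental solution of $\partial_x^2-\partial_\xi^2-a^2$. On $\xi\ge0$ define

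$$
P(x)=-\partial_\xi J(x,\cdot)=\delta_x+n(x,\xi)\,d\xi,\qquad
Q(x;\xi,\xi')=\tfrac12\big(J(x,\xi-\xi')-J(x,\xi+\xi')\big).
$$

The function $n$ is smooth and nonnegative on $0\le\xi\le x$, with $n(x,0)=0$ and $n(x,x)=a^2x/2$.

Put $\phi(x)=\sinh(ax)/a$. Then

$$
\phi(x)=\int_0^xJ(x,\xi)\,d\xi=\big(I_0(a\,\cdot)*I_0(a\,\cdot)\big)(x).
$$

The positive measure $P(x)$ has mass $I_0(ax)$ and first moment $\phi(x)$. As an operator on measures with the total variation norm, $Q(x)$ has norm at most $\phi(x)$.

Write $K(x)=\delta_x-k(x,\xi,t)\,d\xi$, so that $h(x)=\langle K(x),b\rangle$. By Riemann's formula, (2) is equivalent to

$$
K(x)=P(x)-\int_0^xP(x-x')\,\langle K(x'),b\rangle\,dx'+\int_0^xQ(x-x')\,(r+\partial_t)K(x')\,dx'.\tag{25}
$$

To check this, note that the density on the right has the value $-h$ at $\xi=0$. On the diagonal it has the value $a^2x/2-b(0,t)+\frac12\int_0^xr$, where the last term comes from the atom of $K$. Applying $\partial_x^2-\partial_\xi^2-a^2$ to it in $0<\xi<x$ gives $-(r+\partial_t)k$.

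### B.2 Existence and Bounds

Iterate (25), starting from $P$. Each resulting term is a word in three operations. Give the operation containing $b$ weight one. Give those containing $r$ and $\partial_t$ weight two. There are at most $3^j$ words of weight $j$.

For a word of weight $j\ge1$, the spatial kernels contribute at most the $(j+1)$-fold convolution of $I_0(a\,\cdot)$. Since $\phi(x')I_0(a(x-x'))\le\phi(x)$, induction bounds this convolution by

$$
\phi(x)\,\frac{x^{j-1}}{(j-1)!}.
$$

The word contains $i\le j$ coefficient factors and $d\le j/2$ time derivatives. Apply $p$ further time derivatives. Allowing every derivative to fall on every factor, Leibniz's rule bounds the coefficient part by

$$
(2D)^{i+d+p}\big((d+p)!\big)^\aleph\le C^{j+p}(j!)^{\aleph/2}(p!)^\aleph.
$$

Here we used $(d+p)!\le2^{d+p}d!\,p!$ and $(d!)^2\le j!$.

Because $\aleph<2$, the sum of $(3C)^j(j!)^{\aleph/2}X^{j-1}/(j-1)!$ over $j$ is finite. The iteration therefore converges to a solution of (25), with

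$$
\|\partial_t^p(K-P)(x)\|_{\rm TV}\le C^{p+1}(p!)^\aleph\,\phi(x).\tag{26}
$$

The same estimate, applied to repeated iterates of the homogeneous equation, proves uniqueness in the Gevrey class.

The first moment of $P(x)$ and (26) give

$$
|h-b(0,t)I_0(ax)|\le|\langle P(x),b-b(0,t)\rangle|+|\langle K(x)-P(x),b\rangle|\le C\phi(x).
$$

Substituting (26) into (25) gives $|\partial_t^pk|\le C^{p+1}(p!)^\aleph e^{Ca}$. In particular, $\|\mathcal T\|\le Ce^{Ca}$.

For spatial regularity, write $k=h(x-\xi,t)+\tilde k$. By (25), $\tilde k$ is one order smoother in $(x,\xi)$ than $h$, $k$ and $\partial_tk$. The identity

$$
h=b-\int_0^xh(\xi,t)\,b(x-\xi,t)\,d\xi-\int_0^x\tilde k\,b\,d\xi
$$

transfers this gain to $h$. Induction, applied to all time derivatives, shows that $k$ is smooth.

At a steady state, the last term of (25) vanishes. Pairing (25) with the constant $\beta$ gives (5).

### B.3 The Inverse Transformation

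Let $\mathcal Lw=w+\int_0^xl(x,\xi,t)w(\xi,t)\,d\xi$. As in Appendix A, the identity $\mathcal P\mathcal L=\mathcal L\mathcal D$ is equivalent to

$$
\partial_x^2l-\partial_\xi^2l+ml=(\partial_t-r(x,t))\,l,\qquad
2\tfrac d{dx}l(x,x,t)=-m-r,\qquad l(x,0,t)=b.
$$

Let $\hat P$ and $\hat Q$ be $P$ and $Q$ with $a$ replaced by $ia$. For $\hat K=\delta_x+l\,d\xi$, the integral form is

$$
\hat K(x)=\hat P(x)+\int_0^x\hat P(x-x')\,b(x',t)\,dx'+\int_0^x\hat Q(x-x')\big(\partial_t-r(x',t)\big)\hat K(x')\,dx'.
$$

Comparing power series shows that $\hat P$ and $\hat Q$ obey the same norm bounds as $P$ and $Q$. The argument of B.2 therefore gives a smooth Gevrey solution with $|l|\le Ce^{Ca}$.

Now $\mathcal D\mathcal T\mathcal L=\mathcal T\mathcal P\mathcal L=\mathcal T\mathcal L\mathcal D$. So the Volterra kernel of $\mathcal T\mathcal L$ solves (2) with $b=0$ and $r=\mu$, and it vanishes by uniqueness. Hence $\mathcal L=\mathcal T^{-1}$, which completes the proof of Lemma 1. ∎

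## Appendix C. Comparison Principle

In case (a) of Lemma 2, consider the four functions $z_i=W_\circ\pm w_\circ$. With $h^+$ and $h^-$ the positive and negative parts of $h$,

$$
\mathcal D(W_\circ\pm w_\circ)\ge h_\circ^+\,\partial_x(W_\bullet\mp w_\bullet)(0,t)+h_\circ^-\,\partial_x(W_\bullet\pm w_\bullet)(0,t).
$$

In case (b), consider the two functions $w_{\rm s}-W_{\rm s}$ and $-w_{\rm l}-W_{\rm l}$.

In both cases, the $z_i$ satisfy (3b), are nonnegative at $t_0$, and obey

$$
\mathcal Dz_i\ge\sum_jc_{ij}\,\partial_xz_j(0,t),\qquad c_{ij}\ge0,\qquad \sum_jc_{ij}<A,
$$

for some constant $A$. For $\epsilon>0$ put

$$
Z_i=z_i+\epsilon e^{A^2t}(1-e^{-Ax}).
$$

Then $\mathcal DZ_i>\sum_jc_{ij}\partial_xZ_j(0,t)$, and $\partial_xZ_i>\nu_\circ Z_i$ at $x=\ell_\circ$.

The quotients $Z_i/x$ extend continuously to $x=0$ and are positive at $t_0$. Suppose that one of them first vanishes at a point $(x_1,t_1)$. At that time all $\partial_xZ_j(0,t_1)$ are nonnegative, so $\mathcal DZ_i>0$. There are three cases.

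- If $0<x_1<\ell_\circ$, then $Z_i=0$, $\partial_tZ_i\le0$ and $\partial_x^2Z_i\ge0$ there. This contradicts $\mathcal DZ_i>0$.
- If $x_1=0$, then $Z_i=\partial_xZ_i=\partial_tZ_i=0$ there, and $Z_i\ge0$ forces $\partial_x^2Z_i\ge0$. This gives the same contradiction.
- If $x_1=\ell_\circ$, then $Z_i=0$ and $\partial_xZ_i\le0$ there. This contradicts the strict boundary inequality.

Hence $Z_i\ge0$ for all $t\ge t_0$. Letting $\epsilon\to0$ proves Lemma 2. ∎
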